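# THE CORRECTED LASSO WITH GAUSSIAN DATA: A CEILING ON MODEL SIZE AND SATURATION OF GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The corrected lasso subtracts the measurement error covariance from the Gram matrix, which makes its loss non-convex. It has been reported to give smaller models and fewer false positives than the naive lasso. We examine both reports for linear regression with Gaussian covariates and errors. If the errors are independent and make up at least a fraction $v$ of the variance of each measurement, then, under a mild growth condition, no local minimum has more than $n\{(1-\sqrt v)^2+o(1)\}$ nonzero coefficients, whatever the tuning and the response. Our other results assume $n\le p=O(n)$ and well-conditioned covariances. They concern stable algorithms, such as projected gradient descent with a slowly growing number of iterations. Let the error covariance be proportional to the covariate covariance, with error fraction $v$. Any approximate stationary point that a stable algorithm finds below the ceiling is asymptotically equal to the solution of an explicit convex problem. Once the normalized constraint level exceeds a constant, it can find no such point. The approximate local minima that it finds then have $n\{(1-\sqrt v)^2+o(1)\}$ non-negligible coefficients, even when there is no signal. For independent covariates and fits below the ceiling, we determine exactly when correction gives more true positives than the naive lasso at the same false positive rate. Both outcomes occur.

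## 1. Introduction

The corrected lasso of Loh and Wainwright (2012) is a standard method for sparse regression with noisy covariates. Sørensen, Frigessi and Thoresen (2015) studied it as a tool for covariate selection and proved sign consistency for fixed $p$. Their main practical findings came from experiments with $p>n$, and lie outside that theory. The corrected lasso gave much smaller models than the naive lasso, with fewer false positives and almost as many true positives. Its models shrank as the measurement error grew. For a logistic version, the model size was nearly constant over a wide range of constraint levels, and this flat stretch was used for tuning by the elbow rule of Rosenbaum and Tsybakov (2010).

Existing theory does not account for these findings. Error bounds and support recovery theorems for the corrected lasso and its convex relatives hold up to constants, in regimes sparse enough for the loss to be convex in the relevant directions (Loh and Wainwright (2012, 2017), Belloni, Rosenbaum and Tsybakov (2017), Datta and Zou (2017), Rudelson and Zhou (2017)). Exact asymptotics with $p$ proportional to $n$ are known for the ordinary lasso (Bayati and Montanari (2012), Su, Bogdan and Candès (2017), Celentano, Montanari and Wei (2023)), but they rely on convexity. Vilucchio et al. (2025) treat global minimizers of non-convex objectives with i.i.d. designs, under a stability condition on the limiting equations. These results do not say what gradient descent returns when the corrected loss has many local minima.

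We show that the answer is governed by the number
$$k_*(v)=(1-\sqrt v)^2,$$
where $v$ is the share of a measurement's variance that is due to error. For Gaussian measurements, $nk_*(v)$ is an asymptotic ceiling on the size of every local minimum (Theorem 1). We then take $n\le p=O(n)$, with well-conditioned but otherwise arbitrary covariances, and study all algorithms that are sufficiently Lipschitz in the data. When $\Sigma_{uu}$ is proportional to $\Sigma_{xx}$, an approximate local minimum found in this way either has an exact convex description (Theorem 2) or lies on the ceiling. For large constraint levels only the second case occurs (Theorem 3). For other covariances we obtain the same description below one threshold, and confine the model size between two. Finally, for independent covariates, Theorem 4 compares the corrected and the naive lasso exactly.

The idea behind Theorem 3 comes from the physics of glasses, where descent is expected to stop at marginally stable states. Franz et al. (2015) derived a gapless Marchenko–Pastur Hessian for such states by the replica method. The closest rigorous result is that of Huang and Sellke (2025), who show that stable algorithms cannot find strictly stable optima of spin glasses without a signal. In regression such optima can be found, so the task is to characterize all of those that can. We use a continuity argument along correlated data sets, familiar from the overlap gap literature (Gamarnik (2021)), and then Gaussian integration by parts, which Bellec and Zhang (2023) applied to convex estimators. Proofs are collected in the Supplementary Material.

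## 2. Model Setup

We observe $y\in\mathbb R^n$ and $W\in\mathbb R^{n\times p}$, where
$$y=X\beta^0+\epsilon,\qquad W=X+U .$$
The rows of $X$ and $U$ are i.i.d. $N(0,\Sigma_{xx})$ and $N(0,\Sigma_{uu})$, $\epsilon\sim N(0,\sigma^2I)$, and the three are independent. The matrix $\Sigma_{uu}$ is known and positive definite. Put $\Sigma_{ww}=\Sigma_{xx}+\Sigma_{uu}$. The corrected loss and its Hessian are
$$Q(b)=\frac1{2n}\|y-Wb\|_2^2-\frac12b'\Sigma_{uu}b,\qquad H=\frac1nW'W-\Sigma_{uu}.$$
The constrained corrected lasso (CCL) at level $\kappa>0$ minimizes $Q$ over $\mathcal B=\{b:\|b\|_1\le\kappa\sqrt n\}$. The regularized corrected lasso (RCL) adds a multiple of $\|b\|_1$ to $Q$.

We describe the amount of measurement error by constants $\underline v,\bar v\in(0,1)$ such that
$$\operatorname{tr}\{\Sigma_{uu}(S,S)^{-1}\Sigma_{ww}(S,S)\}\le |S|/\underline v\ \text{ for all index sets } S,\qquad \Sigma_{uu}\preceq\bar v\,\Sigma_{ww}.$$
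For diagonal $\Sigma_{uu}$, any lower bound on the error fractions $(\Sigma_{uu})_{jj}/(\Sigma_{ww})_{jj}$ serves as $\underline v$, whatever the correlation between covariates. In the *proportional case* $\Sigma_{uu}=v\Sigma_{ww}$, we take $\underline v=\bar v=v$. This case satisfies the measurement error condition of Sørensen et al. (2015) for every support.

The coefficient vector and the residual variance in the population regression of $y$ on $W$ are
$$\gamma=\Sigma_{ww}^{-1}\Sigma_{xx}\beta^0,\qquad \sigma_0^2=\sigma^2+(\beta^0)'\Sigma_{xx}\beta^0-\gamma'\Sigma_{ww}\gamma\ \ge\ \sigma^2 .$$
Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Sections 4 and 5 use the following condition, which does not require $\beta^0$ to be sparse.

**Condition 1.** *For a constant $C_0$, we have $n\le p\le C_0n$ and $\|\beta^0\|_2\le C_0$, while $\sigma$ and the eigenvalues of $\Sigma_{xx}$ and $\Sigma_{uu}$ lie in $[1/C_0,C_0]$.*

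## 3. Impact of the Correction on Model Size

The naive lasso can select up to $n$ covariates. The correction lowers this limit.

**Theorem 1.** *Assume $\lambda_{\max}(\Sigma_{uu}^{-1}\Sigma_{ww})\log p=o(n)$, and fix $\varepsilon>0$. Then w.h.p., simultaneously for all response vectors and all tuning parameters, every local minimum of the CCL or the RCL has at most $n\{k_*(\underline v)+\varepsilon\}$ nonzero coefficients.*

Because of the square root, a little error has a large effect. An error fraction of 10% already limits the model to about $0.47n$ covariates.

In Tables 1 and 2 of Sørensen et al. (2015), $n=100$ and the error fraction is $1/6$ or $2/7$. The asymptotic ceilings are then $35.0$ and $21.7$. The largest average model sizes reported there are $26.9$ and $17.7$ for the corrected lasso, against $48.9$ and $50.3$ for the naive lasso.

## 4. Computed Solutions: Exact Asymptotics and Saturation

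### 4.1 Stable Solutions

Since $Q$ is not convex, the estimator used in practice is the output of an algorithm.

**Definition 1.** *A sequence of estimators $b\in\mathcal B$ is a stable solution at the fixed level $\kappa$ if the following hold.*

*(i) On a set of data whose probability tends to one, $\|b\|_2=O(1)$, and $b$ is an $o(\sqrt n)$-Lipschitz function of $(W,y)/\sqrt n$ in the Frobenius norm.*

*(ii) There are deterministic $\lambda_n\ge0$ and vectors $\nu\in\lambda_nn^{-1/2}\partial\|b\|_1$ such that $\|\nabla Q(b)+\nu\|_2$ and $\lambda_n(\kappa-\|b\|_1/\sqrt n)$ tend to zero in probability.*

*It is a second-order solution if also $N(b)=n^{-1}\operatorname{tr}\{(-\Omega H\Omega)_+^3\}\to0$ in probability, where $\Omega=\operatorname{diag}\{\min(1,\sqrt n|b_j|)\}$.*

Part (ii) is an approximate Karush–Kuhn–Tucker condition. The second-order condition excludes saddle points with of order $n$ directions of descent.

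**Definition 2.** *A stable solution has size $k$ if $n^{-1}\#\{j:\sqrt n|b_j|>\mu\}$ converges in probability to a constant $k(\mu)$ for all but countably many $\mu>0$, and $k(\mu)\to k$ as $\mu\downarrow0$.*

Thus $kn$ counts the non-negligible coefficients. By Gaussian concentration and Helly's theorem, every subsequence has a further subsequence along which the size exists.

The usual algorithm is projected gradient descent,
$$b^{t}=\Pi_{\mathcal B}\{b^{t-1}-\alpha\nabla Q(b^{t-1})\},\qquad b^0=0,\quad t=1,\dots,T. \tag{4.1}$$
To guarantee escape from saddle points, one may insert between consecutive gradient steps the *curvature step*
$$b\leftarrow\Pi_{\mathcal B}\{b+T^{-2/5}\,\Omega\,q(\Omega H\Omega)\,\xi\}. \tag{4.2}$$
Here $\xi\sim N(0,I/n)$ is drawn afresh, and $q$ is the Bernstein polynomial of degree $T$ for $x\mapsto(-x)_+$ on $[-1/\alpha,1/\alpha]$.

**Proposition 1.** *Assume Condition 1, let $\alpha$ be a small enough constant, and let $T=T_n\to\infty$.*

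*(a) If $T=o(\log n)$, there are sets $\mathcal T_n$ of $(1-o(1))T$ iteration numbers such that $b^{t_n}$ is a stable solution for any $t_n\in\mathcal T_n$.*

*(b) If curvature steps are inserted and $T\le\log\log n$, the same holds and $b^{t_n}$ is a second-order solution. This is conditional on the vectors $\xi$, outside a set of probability $o(1)$.*

### 4.2 Below the Ceiling

For $0\le k<k_*(v)$, define
$$\zeta(k,v)=\tfrac12\Big\{1+v-k+\sqrt{(1+v-k)^2-4v}\Big\}\in(\sqrt v,1].$$
For $\zeta>\bar v$ and $g\sim N(0,I_p)$, consider the strongly convex problem
$$b^f=\arg\min_{b}\Big\{\frac\zeta2\Big\|\Sigma_{ww}^{1/2}(b-\gamma)-\frac{\tau g}{\sqrt n}\Big\|_2^2-\frac12b'\Sigma_{uu}b+\frac{\lambda_n}{\sqrt n}\|b\|_1\Big\}. \tag{4.3}$$

**Theorem 2.** *Assume Condition 1, and let $b$ be a stable solution of size $k<k_*(\bar v)$. There are deterministic $\tau=\tau_n$ and $\zeta=\zeta_n\in[\sqrt{\bar v},1]$, and a coupling of the data with $g$, such that $\|b-b^f\|_2\to0$ in probability and*
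$$\tau^2=\sigma_0^2+E\|\Sigma_{ww}^{1/2}(b^f-\gamma)\|_2^2+o(1),\qquad 1-\zeta=\frac{E\,g'\Sigma_{ww}^{1/2}b^f}{\tau\sqrt n}+o(1). \tag{4.4}$$
*Moreover, $\|y-Wb\|_2/\sqrt n=\zeta\tau+o_p(1)$. In the proportional case, $\zeta\to\zeta(k,v)$.*

The theorem does not assume that $b$ is a global minimizer, or that (4.4) has a solution. Beyond stability, its only hypothesis on $b$ concerns the observable model size.

Dividing (4.3) by $\zeta$ shows that the estimator acts as if $\Sigma_{uu}/\zeta$ had been subtracted. When $\zeta<1$, the unbiased loss therefore overcorrects.

### 4.3 At the Ceiling

**Theorem 3.** *Assume Condition 1. There is a finite $\kappa_*$, depending only on $C_0$ and $\bar v$, such that the size $k$ of any stable solution at a level $\kappa>\kappa_*$ satisfies $k\ge k_*(\bar v)$. At every level, the size of a second-order solution satisfies $k\le k_*(\underline v)$.*

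*In the proportional case, every second-order solution at a level $\kappa>\kappa_*$ therefore has size exactly*
$$k=(1-\sqrt v)^2 .$$

By Proposition 1 such solutions exist and can be computed. For them, the limiting plot of model size against $\kappa$ is flat beyond $\kappa_*$. In the proportional case its height does not depend on $\beta^0$, $\sigma$, $p/n$ or the correlation between covariates, and it is the same when $\beta^0=0$. A flat stretch in an elbow plot for the corrected lasso is thus not, by itself, evidence about the number of relevant covariates.

## 5. Covariate Selection: Corrected versus Naive Lasso

In this section $\Sigma_{ww}=I$, $\Sigma_{uu}=vI$, $n/p\to\delta\in(0,1]$, and $\sigma$ is fixed. The $\sqrt n\beta^0_j$ are i.i.d. copies of a variable $B$ with $EB^2<\infty$ and $0<P(B=0)<1$, and we condition on them. Put $\Gamma=(1-v)B$, and let $\sigma_0^2$ stand for its limit $\sigma^2+v(1-v)EB^2/\delta$.

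Let $Z\sim N(0,1)$ be independent of $B$, and write $\operatorname{soft}(x;t)=\operatorname{sign}(x)(|x|-t)_+$. Consider the equation
$$\tau^2=\sigma_0^2+\delta^{-1}E\{c\operatorname{soft}(\Gamma+\tau Z;a\tau)-\Gamma\}^2 \tag{5.1}$$
and the false and true positive rates
$$\mathrm{FPR}=P(|Z|>a),\qquad \mathrm{TPR}=P(|\Gamma/\tau+Z|>a\mid\Gamma\ne0). \tag{5.2}$$

The naive lasso is an ordinary lasso for $\gamma$. With a penalty equal to a constant times $n^{-1/2}$, its rates converge to (5.2) for a pair $(a,\tau)$ that solves (5.1) with $c=1$. Every large enough $a$ arises from some penalty (Bayati and Montanari (2012), Su et al. (2017)).

We say that an estimator *beats* the naive lasso if it has a strictly larger limiting TPR than the naive lasso with the same limiting FPR. It *loses* if its limiting TPR is strictly smaller. Limits below are along any subsequence on which the size exists and $(\tau_n,\lambda_n)$ converges.

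**Theorem 4.** *Assume Condition 1 and the setting of this section.*

*(i) Let $b$ be a stable solution of size $k<k_*(v)$, and let $\zeta=\zeta(k,v)$. The rates of the support of $b$ converge to (5.2), where $a=\lambda/(\zeta\tau)$ and (5.1) holds with $c=\zeta/(\zeta-v)$. If the naive lasso attains this FPR, then $b$ beats it if and only if*
$$\lim\frac{b'\beta^0}{\|b\|_2^2}>\frac{1-v/(2\zeta)}{1-v}, \tag{5.3}$$
*and loses if and only if the reverse strict inequality holds.*

*(ii) Let the law of $B$ be a mixture of normal laws, possibly degenerate, with bounded means and variances. For all small enough $\kappa$, every stable solution, and also the global minimizer of the CCL, beats the naive lasso.*

*(iii) Let $B$ equal each of $\pm(\delta/\varepsilon)^{1/2}$ with probability $\varepsilon/2$, and zero otherwise. Let $\kappa=(\varepsilon/\delta)^{1/2}=\lim\|\beta^0\|_1/\sqrt n$. For all small enough $\varepsilon$, every stable solution, and also the global minimizer, loses to the naive lasso.*

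Part (ii) covers normally distributed effects, as used by Sørensen et al. (2015), and proves that correction helps early on the path. Criterion (5.3) gives the reason. The factor $c>1$ offsets the shrinkage of soft thresholding, and this is useful only while the fit remains shrunken. When $\zeta>1/2$, the right side of (5.3) exceeds one. A corrected fit that estimates $\beta^0$ very accurately then selects worse than the naive lasso.

## 6. Discussion

For Gaussian data, the non-convexity of the corrected loss limits the size of every local minimum. Under Condition 1 and in the proportional case, the same number $nk_*(v)$ bounds the range of an exact theory for stable algorithms. It is also the size at which their second-order solutions saturate.

Several questions remain open. We cover slowly growing numbers of iterations, not arbitrarily long runs. For (4.1) without curvature steps, Theorem 3 gives only the lower bound on size. We do not determine the level at which a given algorithm first reaches the ceiling, nor the behavior of the global minimizer at large levels. The flat stretch reported by Sørensen et al. (2015) arose for their conditional scores lasso in logistic regression. Our theorems do not cover that estimator, although they suggest a similar explanation.

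---

# SUPPLEMENTARY MATERIAL

## S1. Notation and Standard Facts

Write $G=\Sigma_{ww}$ and $D=\Sigma_{uu}$. Unmarked norms are Euclidean or operator norms. The positive constants $c,C$ may change between lines and do not depend on $n$. For an $n\times m$ matrix $Y$ with i.i.d. $N(0,1/n)$ entries, we use three facts.

**(F1)** An $L$-Lipschitz function of $Y$ deviates from its mean, or from its median, by more than $t$ with probability at most $2\exp\{-nt^2/(2L^2)\}$.

**(F2)** The singular values of $Y$ lie within $\sqrt{m/n}+t$ of $1$ with probability at least $1-2e^{-nt^2/2}$ (Davidson and Szarek (2001)).

**(F3)** If $m/n\to k\in(0,1)$, the spectral law of $Y'Y$ converges to a law with positive density between $(1-\sqrt k)^2$ and $(1+\sqrt k)^2$ (Marchenko and Pastur (1967)). Its Stieltjes transform gives $n^{-1}\operatorname{tr}(Y'Y-vI)^{-1}\to1/\zeta(k,v)-1$ in probability for $0\le k<k_*(v)$.

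Under Condition 1, (F2) and a union bound show that for each $\varepsilon>0$ there is $c>0$ such that w.h.p. $|z'(H-\Sigma_{xx})z|\le\varepsilon\|z\|^2$ for all $2cn$-sparse $z$. This implies the bound $27\varepsilon\{\|z\|^2+\|z\|_1^2/(cn)\}$ for all $z$ (Loh and Wainwright (2012, Supplement, Lemma 12)). Hence w.h.p.
$$z'Hz\ge c\|z\|^2-C\|z\|_1^2/n\quad\text{for all } z. \tag{S.1}$$

Let $R$ be $G^{1/2}$ with a zero row appended, and let $x_0$ be $G^{1/2}\gamma$ with the entry $\sigma_0$ appended. Then $W=\sqrt nAR$ and $y=\sqrt nAx_0$, where $A$ is $n\times(p+1)$ with i.i.d. $N(0,1/n)$ entries. For an estimator $b$ put
$$x=x_0-Rb,\qquad r=Ax,\qquad\text{so that}\qquad -\nabla Q(b)=R'A'r+Db,\quad H=R'A'AR-D. \tag{S.2}$$
For a stable solution, $\lambda_n\kappa=\nu'b+o_p(1)$, so $\lambda_n$ is bounded.

## S2. Proof of Theorem 1

**Lemma 1.** *Under the assumptions of Theorem 1, there is $c>0$ such that w.h.p. every $S$ with $|S|\ge n\{k_*(\underline v)+\varepsilon\}$ supports a subspace of dimension at least $cn$ on which $z'Hz\le-c\,z'Dz$.*

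*Proof.* We may assume $k_*(\underline v)+\varepsilon<1$ and $|S|=m=\lceil n\{k_*(\underline v)+\varepsilon\}\rceil$. Fix $S$, and let $V=D_{SS}^{-1/2}G_{SS}D_{SS}^{-1/2}$. Then $W_SD_{SS}^{-1/2}/\sqrt n$ has the law of $YV^{1/2}$.

Let $\psi(V)$ be the sum of the $\ell$ smallest eigenvalues of $V^{1/2}Y'YV^{1/2}$. These are also the eigenvalues of $(Y'Y)^{1/2}V(Y'Y)^{1/2}$, so $\psi$ is concave in $V$. Its expectation is invariant under orthogonal conjugation of $V$. Averaging over conjugations gives
$$E\psi(V)\le(\operatorname{tr}V/m)\,E\psi(I)\le E\psi(I)/\underline v .$$
The lower edge in (F3) is strictly below $\underline v$. Hence $E\psi(V)\le(1-3c_1)\ell$ for $\ell=\lceil c_1n\rceil$ and a small $c_1>0$.

Now $\psi(V)^{1/2}$ is the minimum of $\|YV^{1/2}O\|_F$ over matrices $O$ with $\ell$ orthonormal columns, so it is $\|V\|^{1/2}$-Lipschitz in $Y$. By (F1), $\psi(V)\le(1-2c_1)\ell$ except with probability $2\exp(-cn^2/\|V\|)$. Since $\|V\|\le\lambda_{\max}(D^{-1}G)$, a union bound over at most $p^n$ sets applies. On the resulting event, at least $c_1\ell$ of the eigenvalues are at most $1-c_1$. ∎

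Let $b$ be a local minimum with support $S$. Suppose that $z$ is supported on $S$ and $\operatorname{sign}(b)'z=0$. Then $\|b\pm tz\|_1=\|b\|_1$ for small $t$, so $z'Hz\ge0$. Thus $H_{SS}$ has at most one negative eigenvalue. As $H$ depends on neither the response nor the tuning, Lemma 1 proves the theorem. ∎

## S3. Proof of Proposition 1

(a) W.h.p. $\|A\|\le C$, $\|H\|\le1/\alpha$ and (S.1) holds. A gradient step of length $d$ then lowers $Q$ by at least $d^2/(2\alpha)$. By (S.1), $Q\ge-C$ on $\mathcal B$, and the set $\{b\in\mathcal B:Q(b)\le Q(0)+1\}$ has radius at most $C$. So the squared step lengths sum to at most $C$. By Markov's inequality, the step length tends to zero in probability for all but $o(T)$ values of $t$.

Projections are 1-Lipschitz, so the Lipschitz constants of the iterates satisfy $L_t\le2L_{t-1}+C$. Hence $L_T=n^{o(1)}$.

The vector $\tilde\nu=(b^{t-1}-b^t)/\alpha-\nabla Q(b^{t-1})$ is normal to $\mathcal B$ at $b^t$. So $\tilde\nu\in\tilde\lambda n^{-1/2}\partial\|b^t\|_1$ for some $\tilde\lambda\ge0$ with $\tilde\lambda(\kappa-\|b^t\|_1/\sqrt n)=0$. Also $\|\tilde\nu+\nabla Q(b^t)\|\le2\|b^t-b^{t-1}\|/\alpha$. Finally, $\tilde\lambda=\tilde\nu'b^t/\kappa$ is $n^{o(1)}$-Lipschitz, so by (F1) it is within $o_p(1)$ of a deterministic $\lambda_n$.

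(b) Put $\varrho=T^{-2/5}$, $M=\Omega H\Omega$ and $z=\Omega q(M)\xi$. Condition on the data and the current point $b$, with $\|b\|\le C$. The variable $b_j+\varrho z_j$ is normal with standard deviation at most $C\varrho|b_j|$. Hence $E\|b+\varrho z\|_1\le(1+C\varrho^3)\kappa\sqrt n$. By (F1) and a rescaling of $b+\varrho z$, the projection in (4.2) moves the point by $O(\varrho^3)$. Further,
$$Q(b+\varrho z)-Q(b)=\frac{\varrho^2}{2n}\operatorname{tr}\{Mq(M)^2\}+O(n^{-1/3}).$$
Both statements fail with probability $o(1/T)$.

The error of the Bernstein polynomial is $O(T^{-1/2})$. So a curvature step changes $Q$ by at most $-\varrho^2N(b)/2+O(T^{-6/5})$. The error terms sum to $o(1)$, and by induction all iterates stay in the bounded set of part (a). Therefore $\varrho^2\sum_tN(b^t)$ and the sum of the squared gradient steps are bounded. Since $T\varrho^2\to\infty$, both $N(b^t)$ and the step length tend to zero in probability for all but $o(T)$ values of $t$.

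It remains to check the Lipschitz property. The vector $z$ is computed by $O(T)$ multiplications by $\Omega$ or $H$, with coefficients bounded by $C^T$. Every intermediate vector $u$ is conditionally Gaussian, so w.h.p. $\|u\|_\infty\le C^Tn^{-1/2}\log n$. For two data sets on this event,
$$\|\Omega u-\tilde\Omega\tilde u\|\le\|u-\tilde u\|+\sqrt n\,\|\tilde u\|_\infty\|b-\tilde b\|.$$
Thus $L_T\le(C^T\log n)^T=n^{o(1)}$. Fubini's theorem lets us fix the vectors $\xi$, and we finish as in (a). ∎

## S4. Proof of Theorem 2

### Preliminaries

By Kirszbraun's theorem and projection onto a ball, $b$ agrees w.h.p. with a bounded function $b^\circ(A)$ that is $o(\sqrt n)$-Lipschitz everywhere. We redefine $b$ by setting to zero the coordinates of $b^\circ$ that are at most $\mu_n/\sqrt n$ in absolute value, where $\mu_n\to0$ slowly. This changes $b$ by $o_p(1)$ and preserves Definition 1(ii) with the same $\nu$.

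The support $S(A)$ of $b$ now satisfies $|S(A)|/n\to k$. Also, for each $\eta>0$ there is $\mu>0$ such that w.h.p. at most $\eta n$ coordinates have $0<\sqrt n|b_j|\le\mu$. For two matrices $A,\tilde A$ with this property,
$$\#\{j:\operatorname{sign}b_j(A)\ne\operatorname{sign}b_j(\tilde A)\}\le2\eta n+n\|b(A)-b(\tilde A)\|^2/\mu^2. \tag{S.3}$$
By (F1), $\|x\|=\tau+o_p(1)$ and $\|r\|=s+o_p(1)$ for bounded deterministic $\tau\ge\sigma_0$ and $s$.

The support depends on the data, so $H$ need not be positive on it. The next lemma shows that only a bounded number of directions can fail, even when a few more coordinates are added.

**Lemma 2.** *There are constants $\eta_0,c_0>0$ and $m$ such that w.h.p. the following holds. For every $S$ with $|S|\le(k+\eta_0)n$, there are vectors $u_1,\dots,u_m$ of norm at most $C$, depending only on $(A,S)$, such that*
$$z'Hz\ge c_0\|z\|^2-\sum_{i=1}^m(u_i'z)^2\qquad\text{whenever }|\operatorname{supp}(z)\setminus S|\le\eta_0n .$$

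*Proof.* Choose $\varepsilon>0$ with $1-\sqrt k>\sqrt{\bar v}+3\varepsilon$. Fix $S$, and let $\mathcal C$ be the set of unit vectors of the form $Rz$ with $z$ as above. Apply (F2) with a union bound over the added coordinates. For small $\eta_0$, with probability $1-e^{-cn}$ we get $\|Au\|\ge\sqrt{\bar v}+2\varepsilon$ for all $u\in\mathcal C$.

Call a family in $\mathcal C$ *spread* if its pairwise inner products are at most $1/m$ in absolute value. Let $\Phi(A)$ be the infimum of $\|AO\|_F$ over matrices $O$ whose $m$ columns form a spread family. Such matrices have $\|O\|\le\sqrt2$, so $\Phi$ is $\sqrt2$-Lipschitz. Its median is at least $\sqrt m(\sqrt{\bar v}+2\varepsilon)$. By (F1),
$$P\{\Phi\le\sqrt m(\sqrt{\bar v}+\varepsilon)\}\le2\exp(-nm\varepsilon^2/4).$$
For a large constant $m$, this allows a union bound over all $2^p$ sets $S$.

On the resulting event, take a maximal spread family $(o_i)$ among the vectors in $\mathcal C$ with $\|Ao_i\|\le\sqrt{\bar v}+\varepsilon$. It has fewer than $m$ members. By maximality, every $u\in\mathcal C$ satisfies
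$$\|Au\|^2+m^2\sum_i(o_i'u)^2\ge(\sqrt{\bar v}+\varepsilon)^2 .$$
Since $z'Dz\le\bar v\|Rz\|^2$, the lemma follows with $u_i=mR'o_i$. ∎

In particular, $H_{SS}$ has at most $m$ eigenvalues below $c_0$. For a fixed $S$, it has none with probability $1-e^{-cn}$.

Let $f\ge0$ be smooth and compactly supported, with $f(t)=1/t$ on $[c_0,C]$, where $\|H\|\le C$ w.h.p. Let $J_S$ be $f(H_{SS})$ padded with zeros, and put
$$K_S=RJ_SR',\qquad \zeta_S=(1+n^{-1}E\operatorname{tr}K_S)^{-1},$$
where the expectation is taken for fixed $S$.

**Lemma 3.** *Let $\mathcal M$ be a deterministic family of $e^{O(n)}$ matrices of bounded norm. Uniformly over $|S|\le(k+\eta_0)n$ and $M\in\mathcal M$,*
$$n^{-1}\operatorname{tr}K_S=1/\zeta_S-1+o_p(1),\qquad n^{-1}\operatorname{tr}\{M(A'A-\zeta_SI)K_S\}=o_p(1).$$
*Moreover, $\zeta_{S(A)}=\zeta+o_p(1)$ for a deterministic $\zeta\in[\sqrt{\bar v},1]$, and $\zeta\to\zeta(k,v)$ in the proportional case.*

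*Proof.* First fix $S$ and $M$. Let $a_i'$ be the rows of $A$, and let $K_i$ be $K_S$ computed without row $i$. W.h.p. $f$ acts as the inverse in all these matrices. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give
$$\frac1n\operatorname{tr}(MA'AK_S)=\frac1n\sum_i\frac{a_i'K_iMa_i}{1+a_i'K_ia_i}=\frac{n^{-1}\operatorname{tr}(MK_S)}{1+n^{-1}\operatorname{tr}K_S}+o_p(1).$$
On $\{\|A\|\le C\}$, the normalized traces in the lemma are $O(n^{-1/2})$-Lipschitz in $A$. By (F1), Lipschitz extensions of them deviate from their medians by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n^2}$. A union bound gives both uniform statements.

Write $W_S=\sqrt nYG_{SS}^{1/2}$. Then $H_{SS}\succeq G_{SS}^{1/2}(Y'Y-\bar vI)G_{SS}^{1/2}$, with equality in the proportional case. If $|S|/n\to k$, (F3) gives $\zeta_S\ge\zeta(k,\bar v)+o(1)$, again with equality in that case.

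Deleting one index changes a padded inverse by a matrix of rank one. Hence $|\zeta_S-\zeta_{\tilde S}|\le C|S\triangle\tilde S|/n+o(1)$. By (F1), two events with probabilities bounded away from zero contain matrices at distance $O(n^{-1/2})$, and we may require these matrices to satisfy (S.3). Their values of $b$ differ by $o(1)$, so their supports differ in at most $(2\eta+o(1))n$ places. Since $\eta$ is arbitrary, $\zeta_{S(A)}$ concentrates at its median. ∎

From now on $S=S(A)$, $J=J_S$ and $K=K_S$. All vectors below have bounded moments, so $o_p(1)$ terms are also small in mean square. Let $\Xi$ be an independent copy of $A$, and put
$$A^\theta=A\cos\theta+\Xi\sin\theta .$$
A superscript $\theta$ denotes evaluation at $A^\theta$.

### Part 1: The solution is not chaotic

Let $\pi_\ell$ be the squared $L^2$ norm of the component of degree $\ell$ in the Hermite expansion of $b^\circ$. Then
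$$d(\theta)^2:=E\|b^\circ(A^\theta)-b^\circ(A)\|^2=2\sum_\ell\pi_\ell(1-\cos^\ell\theta)$$
is continuous and nondecreasing on $[0,\pi/2]$, with $d(0)=0$. We claim that, for all small fixed $\theta>0$,
$$\limsup_n d(\theta)\le C\theta. \tag{S.4}$$

Take any sequence $\theta=\theta_n\in[0,\pi/4]$ with $d(2\theta)\le d_0$, and put $\Delta=b^\theta-b^{-\theta}$. By (F1), $\|\Delta\|=d(2\theta)+o_p(1)$ and $\|b^{\pm\theta}-b\|\le d_0+o_p(1)$. If the constant $d_0$ is small enough, (S.3) shows that w.h.p. $|\operatorname{supp}(\Delta)\setminus S|\le\eta_0n$.

Given $A$, the vector $b^\circ(A^\theta)-b^\circ(A^{-\theta})$ is an odd, $o(\sqrt n)$-Lipschitz function of $\Xi$. Hence $u_i'\Delta=o_p(1)$ for the vectors of Lemma 2. Monotonicity of the subdifferential and (S.2) give
$$0\le(\nu^\theta-\nu^{-\theta})'\Delta\le-\Delta'H\Delta+C\theta\|\Delta\|+o_p(1).$$
Lemma 2 now yields $d(2\theta)\le C_1\theta+o(1)$ for a constant $C_1$.

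Let $\theta_0=\min\{\pi/4,d_0/(2C_1)\}$. Suppose that $d(2\theta_0)>d_0$ along a subsequence. By continuity there are $\theta_n\le\theta_0$ with $d(2\theta_n)=d_0$. Then $d_0\le d_0/2+o(1)$, a contradiction. So the bound applies to every $\theta\le\theta_0$, which proves (S.4).

It suffices to prove the theorem along subsequences. We may therefore assume that $(\pi_\ell)$ converges weakly to a finite measure $\bar\pi$ on $\mathbb N\cup\{\infty\}$. By (S.4) and Fatou's lemma, $\bar\pi$ has no mass at infinity and $\sum_\ell\ell\bar\pi_\ell<\infty$. Dominated convergence then gives
$$\lim_nE\big\|E\{b^\circ(A^\theta)\mid A\}-b^\circ(A)\big\|^2=\sum_\ell\bar\pi_\ell(1-\cos^\ell\theta)^2=o(\theta^2). \tag{S.5}$$

### Part 2: Linear response

In this part, $O(\theta)$ and $o(\theta)$ refer to root mean square norms, with $n\to\infty$ first and then $\theta\to0$. Put
$$\Delta=b^\theta-b,\qquad e=\nu^\theta-\nu,\qquad w=\Xi'r+A'\Xi x .$$
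Given $A$, the vector $w$ is centered Gaussian, and w.h.p. its covariance is at most $CI/n$. By (S.4), $\Delta=O(\theta)$. Expanding (S.2) gives
$$H\Delta+e=\theta R'w+o(\theta),$$
so $e=O(\theta)$ as well.

Let $F$ be the set of coordinates where the signs of $b^\theta$ and $b$ differ. By (S.3) and (S.4), $\limsup_nE|F|/n\to0$ as $\theta\to0$. Moreover,
$$\Delta=0\text{ outside }S\cup F,\qquad e=0\text{ on }S\setminus F,\qquad e'\Delta\ge0 .$$

Define $\Delta^*=\theta JR'w$ and $e^*=\theta R'w-H\Delta^*$. Since $I-H_{SS}f(H_{SS})$ has rank at most $m$, we have $\|e^*_S\|=o_p(1)$. Both $\Delta^*$ and $e^*$ are conditionally Gaussian with covariance at most $C\theta^2I/n$. The inequality $\|z_F\|^2\le|F|^{1/2}\|z\|_4^2$ therefore shows that $\Delta^*_F$ and $e^*_F$ are $o(\theta)$.

Now $H(\Delta-\Delta^*)=e^*-e+o(\theta)$. Taking the inner product with $\Delta-\Delta^*$ and dropping the term $-e'\Delta$,
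$$E(\Delta-\Delta^*)'H(\Delta-\Delta^*)\le E\big(\|e_F^*\|\|\Delta\|+\|e\|\|\Delta^*_F\|\big)+o(\theta^2)=o(\theta^2).$$
We have $u_i'\Delta^*=o_p(1)$, while (F1) and (S.5) give $u_i'\Delta=o(\theta)$. By Lemma 2, $\Delta=\Delta^*+o(\theta)$.

Put $h=A'r-\zeta x$. Up to $o(\theta)$, we have shown that $x^\theta-x$, $r^\theta-r$ and $h^\theta-h$ equal $\theta$ times, respectively,
$$\dot x=-Kw,\qquad\dot r=\Xi x-AKw,\qquad\dot h=\{I-(A'A-\zeta I)K\}w. \tag{S.6}$$

### Part 3: The vector $h$ is Gaussian

Let $u=u(A)\in\mathbb R^{p+1}$ be bounded, with $u^\theta-u=O(\theta)$. Since $E(\Xi\mid A^\theta)=A^\theta\sin\theta$, we have exactly
$$E(r'Au)\sin\theta=E\{(r^\theta)'\Xi u^\theta\},\qquad E(r'\Xi u)=0 .$$
The conditional covariances of $\Xi x$ and $\Xi'r$ with $\Xi u$ are $(x'u)I/n$ and $ur'/n$. By Lemma 3 with $M=I$,
$$E(\dot r'\Xi u\mid A)=x'u\,\{1-n^{-1}\operatorname{tr}(AKA')\}+O_p(1/n)=\zeta x'u+o_p(1).$$
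Combining these facts with (S.6), we obtain
$$E\,h'u=\theta^{-1}E\{(\Xi'r)'(u^\theta-u)\}+o(1), \tag{S.7}$$
as $n\to\infty$ and then $\theta\to0$. We also note that $E\{w(\Xi'r)'\mid A\}=(\|r\|^2I+A'rx')/n$.

First take $u=x$. The left side of (S.7) is $s^2-\zeta\tau^2+o(1)$. By Lemma 3, the right side is $-s^2(1/\zeta-1)+o(1)$. Hence
$$s=\zeta\tau+o(1),\qquad E\,h'x=-\zeta(1-\zeta)\tau^2+o(1). \tag{S.8}$$

Next take $u=\Psi(h)$, where $\Psi$ is bounded and Lipschitz uniformly in $n$, and its Jacobian satisfies
$$\|\nabla\Psi(z)-\nabla\Psi(\tilde z)\|_F\le C\sqrt n\,\|z-\tilde z\|. \tag{S.9}$$
Then $u^\theta=\Psi(h+\theta\dot h)+o(\theta)$. Gaussian integration by parts, given $A$, turns the right side of (S.7) into
$$\frac{s^2}n\,E\operatorname{tr}\big[\nabla\Psi(h+\theta\dot h)\{I-(A'A-\zeta I)K\}\big]+o(1).$$
By (S.9), replacing $h+\theta\dot h$ by $h$ costs $O(\theta)$. In the term containing $K$, we further replace $h$ by the nearest point in an $\varepsilon$-net of a ball that contains $h$ w.h.p. This costs $O(\varepsilon)$. The net has $e^{O(n)}$ points, so Lemma 3 shows that this term tends to zero. Therefore
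$$E\,h'\Psi(h)-\frac{s^2}nE\operatorname{tr}\nabla\Psi(h)\to0. \tag{S.10}$$

Let $\phi=\phi_n$ be 1-Lipschitz, with a gradient that is Lipschitz uniformly in $n$. Let $\tilde g\sim N(0,I_{p+1})$, and put
$$\phi_t(z)=E\phi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,s\tilde g/\sqrt n\big).$$
The Ornstein–Uhlenbeck equation gives
$$E\phi(h)-E\phi(s\tilde g/\sqrt n)=\int_0^\infty E\Big\{h'\nabla\phi_t(h)-\frac{s^2}n\operatorname{tr}\nabla^2\phi_t(h)\Big\}dt .$$
The integrand is bounded by $Ce^{-t}$. For fixed $t>0$, integration by parts writes $\nabla^2\phi_t(z)$ as a factor $O(\sqrt n)$ times $E\{\nabla\phi(e^{-t}z+\cdots)\tilde g'\}$. Bessel's inequality then shows that $\Psi=\nabla\phi_t$ satisfies (S.9). By (S.10) and dominated convergence, the integral tends to zero.

In any dimension, a 1-Lipschitz function is uniformly within $\varepsilon$ of a 1-Lipschitz function whose gradient is $C/\varepsilon$-Lipschitz (Lasry and Lions (1986)). By Kantorovich duality, there is thus a coupling with
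$$E\|h-\zeta\tau\tilde g/\sqrt n\|\to0 .$$

Let $g$ consist of the first $p$ coordinates of $\tilde g$. Substituting $A'r=\zeta x+h$ in (S.2) gives
$$\nu=\zeta G\gamma+\zeta\tau G^{1/2}g/\sqrt n-(\zeta G-D)b+o_p(1). \tag{S.11}$$
Up to $o_p(1)$, this is the optimality condition for (4.3). Since $\zeta G-D\succeq(\sqrt{\bar v}-\bar v)G$, strong convexity gives $\|b-b^f\|=o_p(1)$. The first equation in (4.4) now follows from $\|x\|=\tau+o_p(1)$. The second equation and the formula for the residual norm follow from (S.8). ∎

## S5. Proof of Theorem 3

Let $b$ be a stable solution of size $k<k_*(\bar v)$, modified as in Section S4. We bound $\kappa$, with constants that depend only on $C_0$ and $\bar v$.

By (S.2) and Definition 1(ii),
$$\lambda_n\kappa=r'Ax_0-\|r\|^2+b'Db+o_p(1).$$
Here $\|r\|=\zeta\tau+o_p(1)$ with $\bar v\le\zeta^2\le1$. Also $b'Db\le\bar v(\tau+\|x_0\|)^2+o_p(1)$. The terms in $\tau^2$ thus have a nonpositive sum. Since $\tau\ge1/C_0$,
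$$\lambda_n\kappa\le C\tau+o(1). \tag{S.12}$$

By (S.11), $b=\omega-(\zeta G-D)^{-1}\nu+o_p(1)$, where $\omega$ is a Gaussian vector whose coordinates have variance at least $c\tau^2/n$. The second term has norm at most $C\lambda_n$.

W.h.p. $b$ has at least $\sqrt{\bar v}\,n$ zero coordinates, because $p\ge n$ and $1-k_*(\bar v)>\sqrt{\bar v}$. On the other hand, the expected number of $j$ with $|\omega_j|\le c_2\tau/\sqrt n$ is at most $Cc_2n$. For small $c_2$, this number is at most $\sqrt{\bar v}\,n/2$ with probability at least $1/2$. When both events occur, $\|b-\omega\|\ge c\tau$. Hence
$$\lambda_n\ge c\tau-o(1). \tag{S.13}$$
Together, (S.12) and (S.13) give $\kappa\le C/c=:\kappa_*$. This proves the lower bound on size.

Now suppose that $b$ has size $k>k_*(\underline v)$. For some $\mu\in(0,1)$ and $\varepsilon>0$, the set $\{j:\sqrt n|b_j|>\mu\}$ w.h.p. has at least $n\{k_*(\underline v)+\varepsilon\}$ elements. By Lemma 1, $\Omega H\Omega$ then has at least $cn$ eigenvalues below $-c\mu^2$. So $N(b)$ stays away from zero, and $b$ is not a second-order solution. ∎

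## S6. Proof of Theorem 4

### Part (i)

Here $c$ denotes $\zeta/(\zeta-v)$. Problem (4.3) separates, with solution
$$\sqrt n\,b^f_j=c\operatorname{soft}(\sqrt n\gamma_j+\tau g_j;\ \lambda/\zeta).$$
So (4.4) gives (5.1).

By (S.13), $\lambda>0$. By (S.11), $\nu$ is within $o_p(1)$ of the vector $\nu^f$ for which $\sqrt n\nu_j^f$ equals $\zeta(\sqrt n\gamma_j+\tau g_j)$ truncated to $[-\lambda,\lambda]$. Fix $\varepsilon>0$. Apart from $o_p(n)$ exceptions, coordinates with $|\sqrt n\gamma_j+\tau g_j|>a\tau+\varepsilon$ have $b_j\ne0$. Likewise, those with $|\sqrt n\gamma_j+\tau g_j|<a\tau-\varepsilon$ have $\sqrt n|\nu_j|<\lambda_n$, and hence $b_j=0$. This holds for the original, unmodified $b$. Letting $\varepsilon\to0$ gives (5.2).

Fix $a$. The TPR is strictly decreasing in $\tau$. So is
$$\rho(\tau)=\sigma_0^2/\tau^2+\delta^{-1}E\{\operatorname{soft}(\Gamma/\tau+Z;a)-\Gamma/\tau\}^2,$$
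because the risk of soft thresholding increases with the absolute mean. The naive lasso has $\rho=1$. Hence $b$ beats it exactly when $\rho(\tau)>1$ at the value of $\tau$ belonging to $b$.

Write $\Upsilon=\operatorname{soft}(\Gamma+\tau Z;a\tau)$. By (5.1), $\rho(\tau)>1$ means $E(\Upsilon-\Gamma)^2>E(c\Upsilon-\Gamma)^2$. Since $c>1$, this is equivalent to
$$E\Gamma\Upsilon/E\Upsilon^2>(c+1)/2. \tag{S.14}$$
Finally, $b'\beta^0/\|b\|^2\to E\Gamma\Upsilon/\{(1-v)cE\Upsilon^2\}$, so (S.14) is (5.3). The reverse inequality is treated in the same way.

### Parts (ii) and (iii)

Let $b_0=0$ in case (ii) and $b_0=\beta^0$ in case (iii). In both cases $\|b_0\|_1/\sqrt n\le\kappa+o(1)$.

For a fixed vector $x$, $A'Ax$ is within $o_p(1)$ of a $N(x,\|x\|^2I/n)$ vector. So the empirical law of the coordinates of $-\sqrt n\nabla Q(b_0)$ converges, together with its second moment. In case (ii), the limit is the law of $\Gamma$ plus an independent nondegenerate normal variable. In case (iii), it is $N(0,\sigma^2+v)$. Both laws have unbounded support and do not depend on $\kappa$.

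Let $b$ be a stable solution or the global minimizer, with multiplier $\lambda$, and put $\Delta=b-b_0$. The optimality conditions give $\Delta'H\Delta\le-\nabla Q(b_0)'\Delta+o_p(1)$. Split the coordinates of $\sqrt n\nabla Q(b_0)$ at the absolute value $\kappa^{-1/2}$. Then (S.1) and $\|\Delta\|_1/\sqrt n\le2\kappa+o(1)$ give
$$\|\Delta\|^2\le C\big(\kappa^2+\kappa^{1/2}+\varepsilon_\kappa\|\Delta\|\big)+o_p(1),$$
where $\varepsilon_\kappa\to0$ as $\kappa\to0$.

Thus $\Delta$ and $\nu+\nabla Q(b_0)$ become small as $\kappa\to0$. Since $\|\nu\|_\infty\le\lambda/\sqrt n$ and the limit law is unbounded, $\lambda\to\infty$. The support of $b$ has at most $n\|\nu\|^2/\lambda^2$ elements, so $k\to0$. Part (i) therefore applies to stable solutions, with $\zeta\to1$, $\tau$ bounded and $a\to\infty$.

If $b$ is a stable solution and $\hat b$ is the global minimizer, their optimality conditions give $(b-\hat b)'H(b-\hat b)\le o_p(1)$. For small $\kappa$, the difference is sparse enough for (S.1) to force $\|b-\hat b\|=o_p(1)$. The subgradients and multipliers then also agree in the limit. So the argument of part (i) gives $\hat b$ the same rates as $b$.

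In case (iii), $\|\beta^0\|\to1$, so the left side of (5.3) tends to $1$ as $\varepsilon\to0$. The right side tends to $(1-v/2)/(1-v)>1$. Hence $b$ loses.

In case (ii), we may symmetrize $\Gamma$ without changing (S.14). The function $m(t)=E(\Gamma\mid\Gamma+\tau Z=t)$ is then odd and strictly increasing. So $E\Gamma\Upsilon\ge m(1)E|\Upsilon|$ once $a\tau\ge1$, and $m(1)$ is bounded away from zero for $\tau$ in a compact subset of $(0,\infty)$.

Each normal component of $\Gamma+\tau Z$ has bounded mean and variance. For large $a$, its hazard rate in either tail beyond $a\tau$ is therefore at least $a/C$. This gives $E\Upsilon^2\le(C/a)E|\Upsilon|$. The left side of (S.14) thus tends to infinity as $\kappa\to0$, while $c\to1/(1-v)$. Hence $b$ beats the naive lasso. ∎

## Additional References

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland, Amsterdam.

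Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* **55**, 257-266.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457-483.
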